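# Boltzmann Memory Refresh for Common-Payoff Games: Target-Matched Independent Learning, Team-Size-Free Nash Gaps, and the Minimax Sample Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A common reward lets a team learn without exchanging messages, but each agent must detect its own effect in a signal that every other agent perturbs. Known sample bounds for reaching an approximate Nash equilibrium from this feedback grow polynomially with the number of agents. The bounds that avoid this growth assume exact expected payoffs. This paper removes the number of agents from the sample cost. Each agent plays the smoothed frequencies of a short memory of its own rewarded actions, and the agents share only the reward and a random seed. The sampler and the acceptance weight are chosen so that their product is exactly a conditional law of one fixed Boltzmann target over the team's memory. The initial KL divergence to that target is bounded independently of team size, and refreshes made away from equilibrium use it up at a definite rate. With $A$ actions per agent, the team reaches an $\varepsilon$-Nash equilibrium of any common-payoff game in $O(A\varepsilon^{-3}\log(A/\varepsilon))$ rounds. For large teams, even a centralized learner needs $\Omega(A\varepsilon^{-3})$ rounds. The minimax sample cost is therefore determined up to one logarithm, and the minimax Nash regret is $\tilde\Theta(A^{1/3}T^{2/3})$.

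## 1 Introduction

Learning from a common reward is appealing because it needs so little infrastructure. Each agent acts, observes one number, and reinforces what it just did. Teams of reward–inaction automata were analyzed in this form decades ago [1, 2], and independent policy optimization uses the same arrangement [3, 4]. The difficulty is credit assignment. When $n$ agents explore at once, a single scalar has to inform $n$ updates. For finding near-optimal policies from a global reward, a sample cost that grows with $n$ is unavoidable [5].

The usual weaker goal is an approximate Nash equilibrium, at which no agent gains much by changing its own action. Cen, Chen, and Chi [6] showed that the iteration count for this goal need not depend on $n$ in common-payoff games, provided every agent is given the exact expected payoff of each of its actions. With sampled rewards, the known guarantees for simultaneous learners are polynomial in $n$ [3, 4, 7, 8]. The best sample bound I know is $\tilde O(nA/\varepsilon^3)$, due to Song, Mei, and Bai [9], and it makes the agents take turns. These results leave open whether learning an equilibrium from one sampled reward must become slower as the team grows, and what the optimal rate is if it need not.

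This paper answers both questions using the target-matching principle of Shu et al. [10]. They observe that a weighted-likelihood method fits the product of its sampler and its weight, and they choose that product to equal a Boltzmann tilt of a fixed reference. Here the tilt is placed on the team's whole memory of past joint actions. A refreshed, reward-weighted product policy then induces exactly the conditional law of one memory entry given the others (Sections 2–3).

The resulting procedure is a reward–inaction rule with finite memory. All agents run it simultaneously, and none needs to know its own index or the team size. The Boltzmann target stays fixed while the sampler changes, so the entire run has a single KL budget. That budget depends on the memory length and the reward range, but not on $n$ (Section 4).

The main technical step shows that a profitable deviation forces the process to spend this budget. The argument must cover the worst agent at each time, although all agents move together and the worst agent may keep changing. No mixing of the memory process is required (Section 5). A family of games whose useful actions must be discovered one after another then shows that the resulting rate is optimal up to a logarithm (Section 6).

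## 2 Common-Payoff Games and Reward-Induced Targets

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.1 One Reward Couples All Agents

There are $n\ge1$ agents, each with action set $[A]$, where $A\ge2$. The game is an arbitrary unknown function $r:[A]^n\to[0,1]$. In round $t$ the agents draw actions independently from a product policy $\mu_t$. They all observe the same reward $R_t\in[0,1]$, whose mean given the past and the joint action $x_t$ is $r(x_t)$. No agent observes another agent's action.

For a product policy $\mu$, write $\mu_{ia}$ for the probability that agent $i$ plays $a$. For any function $f$, write $f(\mu)=\mathbb E_{x\sim\mu}f(x)$. Let $e_a$ be the point mass at $a$. The advantages and the Nash gap are

$$
d_{ia}(\mu)=r(e_a,\mu_{-i})-r(\mu),\qquad \operatorname{Gap}(\mu)=\max_{i,a}d_{ia}(\mu). \tag{1}
$$

A policy is an $\varepsilon$-Nash equilibrium if its gap is at most $\varepsilon$. The Nash regret is $\sum_{t\le T}\operatorname{Gap}(\mu_t)$, so the maximum over agents is taken separately in every round.

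### 2.2 Acceptance Induces a Tilted Joint Policy

Suppose the team plays $\mu$ repeatedly and accepts a round with probability $(1+R_t)/2$. The first accepted joint action has law

$$
P_\mu(x)=\frac{\mu(x)w(x)}{w(\mu)},\qquad w(x)=\frac{1+r(x)}2\in[\tfrac12,1]. \tag{2}
$$

The expected wait is at most two rounds. This law is the induced target of [10] for sampler $\mu$ and weight $w$, or equivalently the Boltzmann tilt of $\mu$ by $\log w$. The weight is affine in the reward so that reward noise leaves the target unchanged.

In general $P_\mu$ correlates the agents, and they cannot play it. Its forward-KL projection onto product policies is the product of its marginals. Each agent can estimate its own marginal from its own accepted actions.

## 3 Boltzmann Target for a Team Memory

Repeated projection changes the sampler, and hence the tilt (2). A fixed target appears when the stored samples are taken as the state.

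A memory is a list $X=(x^0,\dots,x^N)$ of joint actions, of which agent $i$ stores only the $i$th coordinates. Let $X^{-\ell}$ be the memory without entry $\ell$. Given $\gamma\in(0,\frac12]$, the policy $\mu=\mu(X^{-\ell})$ fitted to these $N$ entries is

$$
\mu_{ia}=(1-\gamma)\hat\mu_{ia}+\tau,\qquad
\hat\mu_{ia}=\frac1N\sum_{\ell'\ne\ell}\mathbf 1\{x_i^{\ell'}=a\},\qquad \tau=\frac\gamma A. \tag{3}
$$

Put $\theta=\gamma N/((1-\gamma)A)$. Under the reference law $\Pi_0$, each agent independently draws a probability vector from $\operatorname{Dirichlet}(\theta,\dots,\theta)$ and fills its $N+1$ slots with independent samples from that vector. The Boltzmann target is

$$
\Pi(X)\ \propto\ \Pi_0(X)\prod_{\ell=0}^N w(x^\ell). \tag{4}
$$

Proposition 1 connects this target to the tilt (2) (proof in Appendix A).

**Proposition 1 (Memory Target Matching).** *Under $\Pi$, the conditional law of $x^\ell$ given $X^{-\ell}$ is $P_{\mu(X^{-\ell})}$. Moreover,*

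$$
\mathrm{KL}(\Pi_0\,\|\,\Pi)\le(N+1)\log2 .
$$

The first statement says that the team can sample an exact conditional of $\Pi$ by playing the game. The second holds for every $n$ because the tilt has one bounded factor per memory entry.

## 4 Memory Refresh as Independent Reward-Weighted Likelihood

The algorithm resamples one memory entry at a time. A shared seed, independent of the game, supplies the slot indices and acceptance thresholds. All other randomness is private.

> **Algorithm 1: Boltzmann Memory Refresh, run by agent $i$**
>
> **Input:** memory parameter $N$, smoothing $\gamma$, shared seed.
>
> 1. Fill $x_i^0,\dots,x_i^N$ according to the reference law.
> 2. For refreshes $k=1,2,\dots$:
>    - Read a uniform slot $\ell\in\{0,\dots,N\}$ from the seed.
>    - Compute $\mu_i$ from the other $N$ slots by (3).
>    - In each round, play a fresh action from $\mu_i$, observe $R_t$, and read a uniform $u_t\in[0,1]$ from the seed. Repeat until $u_t\le(1+R_t)/2$.
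>    - Store the last action played in slot $\ell$.

Let $\rho_k$ be the law of the memory after $k$ refreshes, so that $\rho_0=\Pi_0$. Define

$$
\sigma_k=\frac1{N+1}\sum_{\ell=0}^N\mathbb E_{X\sim\rho_{k-1}}
\mathrm{KL}\!\left(\rho_{k-1}(\,\cdot\mid X^{-\ell})\,\middle\|\,P_{\mu(X^{-\ell})}\right). \tag{5}
$$

This measures how well the erased entry can be distinguished from its replacement. Proposition 2 bounds its total over the run (proof in Appendix A).

**Proposition 2 (Team-Size-Free KL Budget).** *For every game and every $n$,*

$$
\sum_{k\ge1}\sigma_k\le(N+1)\log2 .
$$

**Remark.** The random initialization matters for this bound. A deterministic initial memory has KL divergence from $\Pi$ that grows linearly with $n$.

## 5 Finite-Time Equilibrium Theory

To use the budget, one needs a statistic that distinguishes the erased entry from its replacement whenever the gap is large. Put $\alpha=1/(N+1+A\theta)$. Inserting a joint action $x$ changes the smoothed frequencies from $\mu$ to the product policy $y=y(x)$ with

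$$
y_i=(1-\alpha)\mu_i+\alpha e_{x_i}.
$$

Fix a level $g\in(0,1]$ and an integer $p\ge4$. A smooth threshold marks the actions that are profitable after the insertion:

$$
\varphi(z)=\frac{z_+^p}{z_+^p+g^p},\qquad S_{ia}=\varphi(d_{ia}(y)).
$$

With $h=c_1g$ for a small absolute constant $c_1$, define

$$
F_\mu(x)=\frac{U}{1+\Phi},\qquad
U=h\sum_{i,a}S_{ia}\big(\mathbf 1\{x_i=a\}-\hat\mu_{ia}\big),\qquad
\Phi=64h\sum_{i,a}S_{ia}y_{ia}. \tag{6}
$$

The numerator compares the number of profitable actions in $x$ with the average number in the rest of the memory. The denominator keeps $F_\mu$ above $-1$. Proposition 3 gives the two properties of this statistic (proof in Appendix C).

**Proposition 3 (Nash-Gap Witness).** *There are absolute constants $c_1,C_0,C$ such that the following holds when $\gamma\le g/160$ and $N\ge C_0p/g$. For every memory $X$,*

$$
\sum_{\ell=0}^NF_{\mu(X^{-\ell})}(x^\ell)=0. \tag{7}
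$$

*For every policy $\mu$ of the form (3),*

$$
\mathbb E_{x\sim P_\mu}\big[1-e^{-F_\mu(x)}\big]
\ge\frac{h\tau}{16}\left(\mathbf 1\{\operatorname{Gap}(\mu)\ge g\}-\frac{C2^{-p}}{g^2\tau^3}\right). \tag{8}
$$

By (7), the statistic has mean zero on the erased entry. By (8), it is biased upward on the replacement when some advantage reaches $g$. Such a refresh costs order $g\tau$ of the KL budget. Comparing this cost with Proposition 2 gives the main result (proof in Appendix C).

**Theorem 4 (Team-Size-Free Equilibrium Learning).** *Let $0<\varepsilon\le\frac12$. Run Algorithm 1 with $\gamma=\varepsilon/160$ and $N=\lceil C_1\varepsilon^{-1}\log(A/\varepsilon)\rceil$, where $C_1$ is a sufficiently large absolute constant. For every $n$, every game, every $T$, and every $g\in[\varepsilon,1]$,*

$$
\sum_{t=1}^T\Pr\big(\operatorname{Gap}(\mu_t)\ge g\big)
\le\frac{CA\log(A/\varepsilon)}{g\,\varepsilon^2}+\frac{\varepsilon T}{10}. \tag{9}
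$$

**Corollary 5 (Sample Cost and Nash Regret).** *If $T\ge CA\varepsilon^{-3}\log(A/\varepsilon)$, the policy played in a uniformly random round $t\le T$ is an $\varepsilon$-Nash equilibrium with probability at least $9/10$. For any given $T\ge A$, a suitable choice of $\varepsilon$ yields*

$$
\mathbb E\sum_{t=1}^T\operatorname{Gap}(\mu_t)\le CA^{1/3}(T\log T)^{2/3}.
$$

**Remark.** There is no factor $\log n$ because the proof takes no union bound over agents. Orthogonality gives $\sum_{i,a}\mu_{ia}d_{ia}(\mu)^2\le\frac14$ for every product policy. A similar inequality controls the total change in all advantages when one sample is inserted.

Table 1 compares the guarantee with earlier ones.

**Table 1.** Cost of reaching gap $\varepsilon$ in a common-payoff game with rewards in $[0,1]$. The earlier results also cover more general potential games, which this paper does not.

| Method | Feedback | Updates | Cost |
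|---|---|---|---|
| Regularized natural gradient [6] | Exact payoff vectors | Simultaneous | Iteration count free of $n$ |
| Gradient and Frank–Wolfe methods [3, 4, 7, 8] | Sampled rewards | Simultaneous | $\operatorname{poly}(n,A)\,\varepsilon^{-q}$ with $q>4$ |
| Coordinate ascent [9] | Sampled rewards | In turns | $\tilde O(nA\varepsilon^{-3})$ |
| **Algorithm 1** | Sampled rewards | Simultaneous, shared seed | $O(A\varepsilon^{-3}\log(A/\varepsilon))$ |
| **Lower bound**, $n\ge1/\varepsilon$ | Sampled rewards | Arbitrary | $\Omega(A\varepsilon^{-3})$ |

## 6 Sequential Discovery and the Minimax Rate

A single agent needs order $A/\varepsilon^2$ samples to find an $\varepsilon$-optimal action. A bounded reward has room for order $1/\varepsilon$ improvements of that size. Theorem 6 shows that a game can force the team to pay for them one at a time (proof in Appendix D).

**Theorem 6 (Centralized Lower Bound).** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$. Suppose a learner adaptively chooses $T$ joint actions, observes Bernoulli rewards, and outputs a product policy. If the output is an $\varepsilon$-Nash equilibrium with probability at least $3/4$ in every $n$-agent common-payoff game, then*

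$$
T\ge c\,\frac{A}{\varepsilon^2}\min\left\{n,\frac1\varepsilon\right\}.
$$

*Consequently, for $T\ge CA$, the worst-case expected Nash regret over all team sizes is $\Omega(A^{1/3}T^{2/3})$.*

**Remark.** The bound allows mixed equilibria. For this reason the hard game must tolerate occasional mistakes by early agents. Otherwise many small errors could add up and remove the incentives of later agents.

## 7 Related Work and Positioning

**Learning in teams and potential games.** The classical analyses of reward–inaction teams establish expected improvement or convergence in a small-step limit [1, 2]. Log-linear learning has a Gibbs stationary law over joint actions, with agents revising one at a time [11]. Among finite-time results, [6] is closest in its dependence on team size and [9] is closest in its sample rate. Alatur, Barakat, and He [12] obtain a $\sqrt n$ dependence for Markov potential games with exact evaluation. Song, Mei, and Bai [9] also give a lower bound linear in the total number of actions. It concerns pure equilibria, so it is consistent with Theorem 4.

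**Reward weighting and augmented targets.** Reward-weighted likelihood goes back at least to Dayan and Hinton [13]. The design rule used here, matching the sampler–weight product to a fixed Boltzmann target, comes from [10]. Tilting by several copies of a utility is the augmentation of Bielza, Müller, and Ríos Insua [14]. The memory chain is essentially the reversible evolutionary model of Watkins and Buttkewitz [15] and Lember and Watkins [16], and its stationary law is not new. The contribution is its finite-time equilibrium guarantee, through Proposition 3, together with the lower bound.

**Guarantees without mixing.** Drawing conclusions from small entropy dissipation before a chain has mixed follows Balasubramanian et al. [17] and Liu et al. [18]. They study Langevin and Glauber dynamics, where dissipation is a sum over coordinates. Here every agent changes in one correlated step, and (6) takes the place of that decomposition. Livnat et al. [19] use orthogonal expansions to compare selection with sampling noise, an idea that also enters Appendix C. The lower bound combines the change of measure of Auer et al. [20] with a sequential construction in the spirit of [21].

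## 8 Discussion and Scope

Uniformly over team sizes, the sample cost of equilibrium learning from a common reward is $A/\varepsilon^3$ up to one logarithm. Central control improves on Algorithm 1 by at most that factor. For a fixed small team and $\varepsilon\to0$, the two bounds do not match, and this paper does not determine the optimal exponent in that regime.

The upper bound uses a common reward and a shared seed, because all agents must accept the same rounds and overwrite the same slot. It does not cover general potential games or teams with only private randomness. The guarantee concerns a typical round, and it makes no claim about the last round or about global optimality.

Accuracy is measured against the full reward range. If every agent can change the reward by only $O(1/n)$, a meaningful choice of $\varepsilon$ will itself depend on $n$.

## Appendix A. Target-Matching and KL-Budget Proofs

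Both proofs use only the form of the target (4) and the bounds on $w$.

**Proof of Proposition 1.** Under $\Pi_0$, the agents are independent and each agent's entries are exchangeable. The Dirichlet predictive rule gives

$$
\Pi_0(x_i^\ell=a\mid X^{-\ell})=\frac{N\hat\mu_{ia}+\theta}{N+A\theta}=\mu_{ia}.
$$

The only factor of the tilt that depends on $x^\ell$ is $w(x^\ell)$, which proves the first claim. Since $\frac12\le w\le1$,

$$
\mathrm{KL}(\Pi_0\|\Pi)=\log\mathbb E_{\Pi_0}\prod_\ell w(x^\ell)-\sum_\ell\mathbb E_{\Pi_0}\log w(x^\ell)\le(N+1)\log2.\qquad\square
$$

**Proof of Proposition 2.** Let $\rho_k^\ell$ be the law after refresh $k$, given that slot $\ell$ is chosen. It has the same $X^{-\ell}$ marginal as $\rho_{k-1}$. By (2) and Proposition 1, its conditional law of $x^\ell$ is that of $\Pi$. The chain rule therefore shows that $\mathrm{KL}(\rho_{k-1}\|\Pi)-\mathrm{KL}(\rho_k^\ell\|\Pi)$ is the $\ell$th summand in (5). Since $\rho_k$ is the average of the $\rho_k^\ell$, convexity gives

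$$
\sigma_k\le\mathrm{KL}(\rho_{k-1}\|\Pi)-\mathrm{KL}(\rho_k\|\Pi).
$$

Sum over $k$ and apply Proposition 1. $\square$

## Appendix B. One-Sample Perturbation Estimates

The thresholds in (6) depend on the sample they are used to test. This appendix controls that dependence.

Fix a product policy $\mu$ with full support and $0<\alpha\le\frac14$. Expectations and the $L^2$ norm $\|\cdot\|$ refer to $x\sim\mu$. The operators $\mathbb E_j$ and $\operatorname{Var}_j$ act on coordinate $j$ alone.

Every function has an orthogonal Hoeffding decomposition $f=\sum_{B\subseteq[n]}f_B$, where $f_B$ depends only on $x_B$ and $\mathbb E_jf_B=0$ for $j\in B$ [22, Chapter 8]. With $\mathcal L=\sum_j(I-\mathbb E_j)$, it satisfies

$$
f(y(x))=\sum_B\alpha^{|B|}f_B(x),\qquad
\mathcal Lf=\sum_B|B|f_B,\qquad
\mathbb E\operatorname{Var}_jf=\sum_{B\ni j}\|f_B\|^2. \tag{10}
$$

The first estimate uses the standard John–Nirenberg stopping argument.

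**Proposition 7 (One-Sample Tails).** *Let $|f|\le1$ and $G=f(y(x))-f(\mu)$. Then*

$$
\mathbb Ee^{|G|/(8\alpha)}\le3,\qquad \mathbb E\big[G^2e^{|G|/(16\alpha)}\big]\le C\,\mathbb EG^2 .
$$

*Proof.* By (10), $\mathbb EG^2\le\alpha^2$. The martingale $M_j=f(y_{\le j},\mu_{>j})-f(\mu)$ ends at $G$ and has increments of size at most $2\alpha$. Let $J$ be the first index with $|M_J|>2\alpha$, or $\infty$ if there is none. Then $|M_J|\le4\alpha$ on $\{J<\infty\}$. Doob's inequality gives

$$
\Pr(J<\infty)\le\frac{\mathbb EG^2}{4\alpha^2}\le\frac14 .
$$

Let $\kappa$ be the supremum of $\mathbb Ee^{|G|/(8\alpha)}$ over all $n$, $\mu$, and $f$ for this $\alpha$. It is finite because $|G|\le2$. Given $x_{\le j}$, the remainder $G-M_j$ has the same form as $G$, with the function $f(y_{\le j},\cdot)$. Hence $\kappa\le e^{1/4}+\frac14e^{1/2}\kappa$, so $\kappa<3$.

For the second claim, the event $\{J=\infty\}$ contributes at most $e^{1/8}\mathbb EG^2$. On its complement use $u^2e^{|u|/(16\alpha)}\le C\alpha^2e^{|u|/(8\alpha)}$. That event contributes at most $C\alpha^2e^{1/2}\kappa\Pr(J<\infty)\le C\,\mathbb EG^2$. $\square$

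Now fix a pair $(i,a)$ and suppress it from the notation. Let $x^a$ be $x$ with coordinate $i$ replaced by $a$. The function $d(x)=r(x^a)-r(x)$ satisfies $|d|\le1$, and its mean under a product policy is the advantage (1). Define

$$
z=d(\mu),\qquad G(x)=d(y(x))-z,\qquad G^a(x)=G(x^a),
$$

$$
\chi=\mathbb E[dG]=\sum_{B\ne\emptyset}\alpha^{|B|}\|d_B\|^2\ge0,\qquad v=\alpha\chi+\alpha^2z^2 .
$$

The advantage is affine in agent $i$'s policy and vanishes when that policy is $e_a$. Therefore

$$
G^a=(1-\alpha)\mathbb E_iG-\alpha z. \tag{11}
$$

**Proposition 8 (Advantage Perturbation).** *Each $v_{ia}$ is at most $\alpha^2$, and $\sum_{i,a}\mu_{ia}v_{ia}\le\alpha^2$. For $H\in\{G,G^a\}$,*

$$
\|\mathcal LH\|^2\le v,\qquad \mathbb E\big[H^2e^{|H|/(16\alpha)}\big]\le Cv .
$$

*Proof.* Since $\chi\le\alpha\operatorname{Var}d$, we have $v\le\alpha^2\mathbb Ed^2\le\alpha^2$.

The components of $d$ are $d_B=-r_B$ when $i\in B$, and $d_B(x)=r_{B\cup\{i\}}(x^a)$ when $i\notin B$. Averaging over $a$ and summing over $i$ gives

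$$
\sum_{i,a}\mu_{ia}\chi_{ia}
=\sum_{B\neq\emptyset}|B|\Big(\alpha^{|B|}+\alpha^{|B|-1}\mathbf 1\{|B|\ge2\}\Big)\|r_B\|^2\le3\alpha\operatorname{Var}r .
$$

In the same way, $\sum_{i,a}\mu_{ia}z_{ia}^2=\sum_i\|r_{\{i\}}\|^2\le\operatorname{Var}r$. The bound on the weighted sum follows from $\operatorname{Var}r\le\frac14$.

Since $b^2\alpha^{b-1}\le1$ for integers $b\ge1$, identity (10) gives $\|G\|^2\le\|\mathcal LG\|^2\le\alpha\chi$. Together with Proposition 7, this proves both claims for $G$.

By (11), $\mathcal LG^a=(1-\alpha)\mathbb E_i\mathcal LG$, whose norm is at most $\|\mathcal LG\|$. Also

$$
(G^a)^2e^{|G^a|/(16\alpha)}\le C\big((\mathbb E_iG)^2+\alpha^2z^2\big)e^{|\mathbb E_iG|/(16\alpha)} .
$$

The right side is convex in $\mathbb E_iG$. Jensen's inequality and Proposition 7 bound its expectation by $Cv$. $\square$

The last estimate passes these bounds through the threshold. Put

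$$
\lambda=4p/g,\qquad \delta=2^{-p},\qquad s=\varphi(z),\qquad s'=\varphi'(z).
$$

**Proposition 9 (Thresholded Advantages).** *Suppose $\lambda\alpha\le1/64$, and let $H\in\{G,G^a\}$.*

*(a) Always, $\mathbb E|\varphi(z+H)-s-s'H|\le C\lambda(s'+\lambda\delta)v$.*

*(b) If $z<g/2$, then $\mathbb E\varphi(z+G)\le C\delta v/(\alpha g)^2$.*

*(c) If $z\ge g/2$, then $\|\varphi(z+H)-s\|^2+\sum_j\mathbb E\operatorname{Var}_j\varphi(z+H)\le C\lambda^2s^2v$.*

*Proof.* The function $\varphi$ is twice continuously differentiable and vanishes for $u\le0$. For $u>0$,

$$
u\varphi'=p\varphi(1-\varphi),\qquad u|\varphi''|\le(p+1)\varphi' . \tag{12}
$$

On $u\ge g/2$, these give $\varphi'\le\lambda\varphi$ and $|\varphi''|\le\lambda\varphi'$. On $u\le g/2$, the bound $\varphi\le(u_+/g)^p$ gives $\varphi\le4\delta u^2/g^2$, $\varphi'\le\lambda\delta$, and $|\varphi''|\le\lambda^2\delta$.

Thus $\varphi'\le\lambda(\varphi+\delta)$ and $|\varphi''|\le\lambda(\varphi'+\lambda\delta)$ everywhere. In particular, $\log(\varphi+\delta)$ and $\log(\varphi'+\lambda\delta)$ are $\lambda$-Lipschitz. For all $u$,

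$$
\varphi'(z+u)\le\lambda(s+\delta)e^{\lambda|u|},\qquad
|\varphi''(z+u)|\le\lambda(s'+\lambda\delta)e^{\lambda|u|}. \tag{13}
$$

Taylor's formula and Proposition 8 prove (a). For (b), combine (a) with $\mathbb EG=0$, $s'\le\lambda\delta$, and $s\le4\delta z^2/g^2\le4\delta v/(\alpha g)^2$.

In case (c), $s\ge\varphi(g/2)\ge\delta/2$. So $|\varphi(z+H)-s|\le3\lambda s|H|e^{\lambda|H|}$, and Proposition 8 bounds the first term. For the second, let $\psi(u)=\int_0^u\varphi'(z+t)^2dt$. Cauchy–Schwarz gives

$$
\big(\varphi(z+u)-\varphi(z+u')\big)^2\le\big(\psi(u)-\psi(u')\big)(u-u').
$$

Apply this to $H$ and its value after coordinate $j$ is resampled. Taking half the expectation and summing over $j$ gives

$$
\sum_j\mathbb E\operatorname{Var}_j\varphi(z+H)\le\mathbb E[\psi(H)\mathcal LH]\le\|\psi(H)\|\sqrt v .
$$

By (13), $|\psi(u)|\le9\lambda^2s^2|u|e^{2\lambda|u|}$. Since $4\lambda\le1/(16\alpha)$, Proposition 8 yields $\|\psi(H)\|\le C\lambda^2s^2\sqrt v$. $\square$

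## Appendix C. Witness and Equilibrium Proofs

The proof of Proposition 3 first discards pairs with small advantage. It then shows that the mean of the remaining statistic dominates its second-order terms.

**Proof of Proposition 3.** For (7), let $n_{ia}$ count the entries of $X$ in which agent $i$ plays $a$. Erasing and reinserting entry $\ell$ gives $y_{ia}=\alpha(n_{ia}+\theta)$, whatever $\ell$ is. Hence $S_{ia}$ and $\Phi$ do not depend on $\ell$. Summed over $\ell$, the remaining factor in $U$ is

$$
n_{ia}-\frac{(N+1)n_{ia}-n_{ia}}N=0 .
$$

For (8), use the notation of Appendix B, with $S=\varphi(z+G)$ and $S^a=\varphi(z+G^a)$. We have $\lambda\alpha\le4/C_0$. Choose $C_0$ so that this is at most $1/64$ and small enough for the absolute constants below. Note that

$$
\mu_{ia}\ge\tau,\qquad \hat\mu_{ia}\le2\mu_{ia}\le4y_{ia}.
$$

It follows that $U\ge-\Phi$ and $F_\mu\ge-1$. This remains true if the sums in (6) are restricted to any set of pairs.

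*Step 1: Removing small advantages.* Let $W$ be the sum of $S_{ia}$ over pairs with $z_{ia}<g/2$. Proposition 8 gives $\sum_{i,a}v_{ia}\le\alpha^2/\tau$. By Proposition 9(b), $\mathbb EW\le C\delta/(g^2\tau)$.

Let $U^\circ$, $\Phi^\circ$, and $F$ be the quantities in (6) with those pairs omitted. Since $y_{ia}\ge\tau/2$, we have $|F|\le1/(32\tau)$. Therefore

$$
|F_\mu-F|\le|U-U^\circ|+|F|(\Phi-\Phi^\circ)\le3hW/\tau .
$$

The map $u\mapsto e^{-u}$ is $e$-Lipschitz on $[-1,\infty)$, so

$$
\mathbb E\big|e^{-F_\mu}-e^{-F}\big|\le\frac{Ch\delta}{g^2\tau^2}. \tag{14}
$$

From now on, sums range over pairs with $z_{ia}\ge g/2$, and the superscripts $\circ$ are dropped. Put $\xi_{ia}=\mathbf 1\{x_i=a\}-\mu_{ia}$ and

$$
m=\sum\mu_{ia}s_{ia},\qquad m'=\sum s_{ia},\qquad \Phi_0=64hm,\qquad D=\Phi-\Phi_0 .
$$

By (3), $U=U_1+U_2$, where

$$
U_1=h\sum S_{ia}\xi_{ia},\qquad U_2=h\sum S_{ia}(\tau-\gamma\hat\mu_{ia}).
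$$

*Step 2: A pointwise bound.* For $F\ge-1$, we have $1-e^{-F}\ge F-|F|\min\{|F|,1\}$. Also $(1+\Phi_0)F=U-FD$ and $F^2\le FU$. Hence

$$
(1+\Phi_0)(1-e^{-F})\ge U-FU-2|FD|\ge U-\frac{2U^2}{1+\Phi}-D^2 .
$$

Let $Y=h\sum S_{ia}(\tau+2\gamma\mu_{ia})$. Then $|U_2|\le Y\le\Phi/16$, so $2U^2/(1+\Phi)\le4U_1^2+Y/4$. Multiplying by $w\le1$ gives

$$
(1+\Phi_0)\,w\,(1-e^{-F})\ge wU_1+(wU_2-Y/4)-4U_1^2-D^2. \tag{15}
$$

*Step 3: The gain from reward.* For one pair,

$$
\mathbb E[wS\xi_{ia}]=\mu_{ia}\,\mathbb E[w(x^a)S^a-w(x)S].
$$

Expand $S$ and $S^a$ to first order around $z$. Since $w(x^a)-w(x)=d(x)/2$, the constant term of the last expectation is $sz/2$. The coefficient of $s'$ is

$$
\begin{aligned}
\mathbb E[w(x^a)G^a-wG]
&=\tfrac12\chi+\mathbb E\big[w(x^a)(G^a-\mathbb E_iG)\big]\\
&=\tfrac12\chi-\alpha\,\mathbb E\big[w(x^a)(\mathbb E_iG+z)\big]\\
&\ge\tfrac12\chi-\alpha^2-\alpha z .
\end{aligned}
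$$

This uses (11), the bound $\|G\|\le\alpha$, and the fact that $w(x^a)$ does not depend on $x_i$.

By Proposition 9(a), the two remainders cost at most $C\lambda\alpha s'(\chi+\alpha z^2)+C\lambda^2\delta v$. When $C\lambda\alpha\le\frac12$, the positive term $s'\chi/2$ absorbs the part containing $\chi$. We also have $\alpha\le g/2\le z\le1$, and $zs'\le ps$ by (12). Since $\alpha p\le g/256$,

$$
\mathbb E[w(x^a)S^a-wS]\ge\tfrac12sz-3\alpha ps-C\lambda^2\delta v\ge\tfrac18gs-C\lambda^2\delta v .
$$

Summing with Proposition 8 gives

$$
\mathbb E[wU_1]\ge hgm/8-Ch\delta. \tag{16}
$$

*Step 4: The gain from smoothing.* Proposition 9(c) and $v\le\alpha^2$ give $s/2\le\mathbb ES\le2s$. Since $\frac12\le w\le1$,

$$
\mathbb E[wU_2-Y/4]\ge h\sum\mathbb ES_{ia}\left(\frac\tau4-\frac52\gamma\mu_{ia}\right)\ge\frac{h\tau m'}8-5h\gamma m. \tag{17}
$$

*Step 5: Second-order terms.* Propositions 8 and 9(c), with Cauchy–Schwarz and $s\le1$, give

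$$
\sum\mu_{ia}\big(\|S_{ia}-s_{ia}\|+\|S^a_{ia}-s_{ia}\|\big)
\le C\lambda\sum\mu_{ia}s_{ia}\sqrt{v_{ia}}\le C\sqrt m. \tag{18}
$$

Write $U_1=h\sum_iu_i$, where $u_i=\sum_aS_{ia}\xi_{ia}$. Then $\sum_i\mathbb E_iu_i=\sum\mu_{ia}(S^a_{ia}-\mathbb E_iS_{ia})$, which has norm at most $C\sqrt m$ by (18). For the centered part, the Hoeffding decomposition gives

$$
\begin{aligned}
\Big\|\sum_i(u_i-\mathbb E_iu_i)\Big\|^2
&=\sum_B\Big\|\sum_{i\in B}(u_i)_B\Big\|^2
\le\sum_i\sum_{B\ni i}|B|\,\|(u_i)_B\|^2\\
&\le\sum_i\Big(\|u_i\|^2+\sum_{j\ne i}\mathbb E\operatorname{Var}_ju_i\Big).
\end{aligned}
$$

Now $u_i=\sum_a\mathbf 1\{x_i=a\}S^a_{ia}-\sum_a\mu_{ia}S_{ia}$. Condition on $x_i$ in the first sum and apply Jensen's inequality to the second. The $i$th summand above is then at most

$$
2\sum_a\mu_{ia}\sum_{f\in\{S^a_{ia},\,S_{ia}\}}\Big(\|f\|^2+\sum_j\mathbb E\operatorname{Var}_jf\Big)
\le C\sum_a\mu_{ia}s_{ia}^2,
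$$

by Proposition 9(c). Thus $\|U_1\|^2\le Ch^2m$. Finally, $y_{ia}=\mu_{ia}+\alpha\xi_{ia}$ implies $D=64h\sum\mu_{ia}(S_{ia}-s_{ia})+64\alpha U_1$. Using (18) again,

$$
4\|U_1\|^2+\|D\|^2\le Ch^2m. \tag{19}
$$

*Step 6: Conclusion.* Choose $c_1\le1/64$ so that the right side of (19) is at most $hgm/32$. Recall that $5\gamma\le g/32$. Substituting (16), (17), and (19) into (15) gives

$$
\mathbb E[w(1-e^{-F})]\ge\frac h{16}\cdot\frac{gm+2\tau m'}{1+64hm}-Ch\delta .
$$

The second fraction is nonnegative. If $\operatorname{Gap}(\mu)\ge g$, then $m'\ge\varphi(g)=\frac12$, and that fraction is at least $\tau$ because $g\ge64h\tau$. Apply (14) and divide by $w(\mu)\in[\frac12,1]$ to obtain (8). $\square$

**Proof of Theorem 4.** Take $p=\lceil C'\log(A/\varepsilon)\rceil$. For a sufficiently large absolute constant $C'$, we have $p\ge4$ and $C2^{-p}/(\varepsilon^2\tau^3)\le\varepsilon/20$. For sufficiently large $C_1$, Proposition 3 then applies at every level $g\in[\varepsilon,1]$.

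The Gibbs variational inequality states that $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$. Taking $f=-F$ and using $\log u\le u-1$ gives

$$
\mathbb E_P[1-e^{-F}]\le\mathrm{KL}(Q\|P)+\mathbb E_QF .
$$

Apply this with $Q=\rho_{k-1}(\cdot\mid X^{-\ell})$, $P=P_\mu$, and $F=F_\mu$, where $\mu=\mu(X^{-\ell})$. Average over $\ell$ and $X\sim\rho_{k-1}$. The last term vanishes by (7). If $\mu^{(k)}$ is the policy used in refresh $k$, then (8) gives

$$
\Pr\big(\operatorname{Gap}(\mu^{(k)})\ge g\big)\le\frac{16\sigma_k}{h\tau}+\frac\varepsilon{20}.
$$

The first $T$ rounds lie within the first $T$ refreshes. Given its policy, each refresh lasts at most two rounds in expectation. By Proposition 2,

$$
\sum_{t\le T}\Pr\big(\operatorname{Gap}(\mu_t)\ge g\big)\le\frac{32(N+1)\log2}{h\tau}+\frac{\varepsilon T}{10}.
$$

Substituting $h=c_1g$, $\tau=\varepsilon/(160A)$, and the value of $N$ proves (9). $\square$

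**Proof of Corollary 5.** The first claim is (9) with $g=\varepsilon$. For the second, integrate (9) over $g\in[\varepsilon,1]$:

$$
\mathbb E\sum_{t\le T}\operatorname{Gap}(\mu_t)\le2\varepsilon T+\frac{CA\log^2(A/\varepsilon)}{\varepsilon^2}.
$$

Take $\varepsilon=(A\log^2T/T)^{1/3}$. If this exceeds $\frac12$, the trivial regret bound $T$ suffices. $\square$

## Appendix D. Lower-Bound Proof

The hard game rewards the maximum of a walk that rises on correct actions and falls on wrong ones. An equilibrium must identify every correct action, while a single play can help substantially with only a few unknown ones.

**Proof of Theorem 6.** Put $\Delta=32\varepsilon$ and $K=\min\{n,\lfloor1/(64\varepsilon)\rfloor\}$. Draw $a^*\in[A]^K$ uniformly. For a joint action $x$, let $\eta_j=1$ if $x_j=a_j^*$ and $\eta_j=-3$ otherwise. Define

$$
W_l=\sum_{j\le l}\eta_j,\qquad M_l=\max_{0\le j\le l}W_j,\qquad D_j=M_{j-1}-W_{j-1},\qquad r(x)=\tfrac14+\Delta M_K .
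$$

Then $r\in[\frac14,\frac34]$. Agents with index above $K$ have no effect.

*Step 1: Equilibria identify $a^*$.* We show by induction that $\operatorname{Gap}(\nu)\le\varepsilon$ implies $\nu_j(a_j^*)\ge15/16$ for all $j\le K$.

Suppose this holds below $j$. Under $\nu$, the earlier steps are independent and satisfy $\mathbb E2^{-\eta_l}\le\frac{15}{32}+\frac12<1$. The event $D_j>0$ requires $\eta_{j-1}+\dots+\eta_l\le-1$ for some $l<j$. By the maximal inequality for nonnegative supermartingales, it has probability at most $\frac12$.

Correcting $x_j$ never lowers $M_K$. If $x_j$ is wrong and $D_j=0$, the correction raises $M_K$ by at least one. Hence $\varepsilon\ge\frac\Delta2(1-\nu_j(a_j^*))$, which completes the induction.

*Step 2: The effect of one play.* Put

$$
Y_j=\max_{j\le l\le K}(W_l-W_{j-1}),\qquad \omega_j=(2/3)^{D_j}.
$$

Fix $x$ and $a^*_{<j}$, and average over $a^*_{\ge j}$. The remaining steps are independent, each equal to $+1$ with probability $1/A$. Let $q$ be the probability that an infinite walk with these steps ever reaches $+1$. Since upward steps have size one, it reaches a level $u\ge1$ with probability $q^u$.

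We have $\mathbb E(3/2)^\eta<1$, so $q\le2/3$. Conditioning on the first step gives $q\le1/A+q^4$, so $q\le2/A$. Since $M_K-M_{j-1}=(Y_j-D_j)_+$,

$$
\mathbb E(M_K-M_{j-1})^2\le\sum_{u\ge1}(2u-1)q^{D_j+u}\le\frac{30\,\omega_j}A,
\qquad
\Pr(Y_j<0)\ge\frac{1-q^3}2>\frac13. \tag{20}
$$

Now fix both $x$ and $a^*$. Along the indices with $Y_j<0$, we have $M_{j-1}=M_K$, and $W_{j-1}$ strictly decreases. The corresponding $D_j$ are distinct nonnegative integers. Therefore

$$
\sum_{j\le K}\omega_j\mathbf 1\{Y_j<0\}\le3. \tag{21}
$$

*Step 3: Change of measure.* Let $b=A/(2\cdot10^6\Delta^2)$. Choose $\varepsilon_0$ so that $b\ge1$ and $K\ge\min\{n,1/(128\varepsilon)\}$.

Fix $j\le K$. Stop the interaction when $\sum_t\omega_j(x_t)$ first reaches $b$, or after round $T$. Let $E$ be the event that $b$ is reached. The stopped sum is at most $b+1\le2b$. Consider the record consisting of $a^*$, the stopped transcript, and, on $E^c$, the output $\nu$.

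Let $\mathbb P$ be the law of this record. Let $\mathbb Q$ be its law when the mean reward is replaced by $\frac14+\Delta M_{j-1}$. Under $\mathbb Q$, the vector $a^*_{\ge j}$ is uniform and independent of the rest of the record.

The KL divergence between Bernoulli laws with means in $[\frac14,\frac34]$ is at most $16/3$ times the squared difference of the means. The chain rule and (20) give

$$
\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac{16}3\Delta^2\cdot\frac{30}A\cdot2b=1.6\cdot10^{-4}.
$$

By Pinsker's inequality, the total variation distance is below $1/100$.

Let $V_j$ be the sum of $\omega_j\mathbf 1\{Y_j<0\}$ over the rounds up to the stop, and put

$$
\Theta=\frac{V_j}{2b}+\frac{1-\nu_j(a_j^*)}3\,\mathbf 1_{E^c}\in[0,\tfrac43].
$$

Independence and (20) give $\mathbb E_{\mathbb Q}\Theta\ge\frac16\mathbb Q(E)+\frac16\mathbb Q(E^c)=\frac16$. Step 1 and the learner's success probability give $\mathbb E_{\mathbb P}[1-\nu_j(a_j^*)]\le\frac14+\frac1{16}$. Hence

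$$
\frac{\mathbb E_{\mathbb P}V_j}{2b}\ge\frac16-\frac1{75}-\frac5{48}>\frac1{25}.
$$

By (21), $\sum_jV_j\le3T$ in every run. Thus $T\ge2Kb/75$, which is the stated sample bound.

For the regret claim, take $\varepsilon=(cA/(2T))^{1/3}$ and $n\ge1/\varepsilon$. When $T\ge CA$, we have $\varepsilon\le\varepsilon_0$. Suppose the expected Nash regret were at most $\varepsilon T/4$ in every game. By Markov's inequality, the policy of a uniformly random round would be an $\varepsilon$-Nash equilibrium with probability at least $3/4$. The sample bound would then give $T\ge cA/\varepsilon^3=2T$, a contradiction. $\square$
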